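\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Optimal mild equilibria are strong]{A short proof that optimal mild equilibria are strong for Markov chains with bounded rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayraktar, Zhang and Zhou proved that every optimal mild equilibrium of a time-inconsistent stopping problem is strong, when the state is an irreducible continuous-time Markov chain with bounded rates, the payoff is bounded and nonnegative, and the discount function is non-exponential, log sub-additive and differentiable at zero. We give a shorter proof. Once the chain is run on a single Poisson clock, the optimal equilibrium value satisfies a one-step inequality, and the theorem reduces to the sign of the derivative of one explicit real function. The proof does not use irreducibility, and it shows that the range of unprofitable delays can be chosen independently of the state, the payoff and the equilibrium.
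\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Let $X=(X_t)_{t\ge0}$ be a time-homogeneous Markov chain on a finite or countable set $\X$, and consider the problem
\begin{equation}\label{problem}
\sup_\tau\E_x[Z_\tau],\qquad Z_t:=\delta(t)f(X_t),\quad Z_\infty:=0,
\end{equation}
where $\tau$ runs over stopping times, $f\ge0$ is a bounded payoff and $\delta$ is a discount function. Unless $\delta$ is exponential, an agent may later wish to abandon the rule that solves \eqref{problem} today. Following \citet{Strotz}, one then looks for a stopping region from which none of her selves wants to deviate. For $S\subset\X$ and a stopping time $\sigma$, write
\[
\tau_S^\sigma:=\inf\{t\ge\sigma:X_t\in S\},\qquad \tau_S:=\tau_S^0,\qquad J(x,S):=\E_x[Z_{\tau_S}].
\]
In particular $J(x,S)=f(x)$ for $x\in S$.

The first notion of equilibrium below comes from \citet{HN}, and the selection criterion from \citet{HZ19,HZ20}. The terminology is that of \citet{BZZ}.

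\begin{defn}
A set $S\subset\X$ is a mild equilibrium if $f(x)\le J(x,S)$ for all $x\notin S$. It is an optimal mild equilibrium if, in addition, $J(\cdot,S)\ge J(\cdot,R)$ on $\X$ for every mild equilibrium $R$.
\end{defn}

Mildness asks nothing of the states in $S$, where the agent might prefer to wait for a short time $\eps$. The weak equilibria of \citet{CL} exclude a gain of first order in $\eps$. Motivated by the control problem in \citet{HZ21}, \citet{BZZ} exclude any gain.

\begin{defn}
A mild equilibrium $S$ is a strong equilibrium if for each $x\in S$ there is $\eps(x)>0$ such that $\E_x[Z_{\tau_S^\eps}]\le f(x)$ for all $\eps\in(0,\eps(x))$.
\end{defn}

The main result of \citet[Theorem 2.1]{BZZ} is that optimal mild equilibria are strong. It assumes an irreducible chain with bounded rates, and a non-exponential, log sub-additive $\delta$ with a negative derivative at zero. The original proof is the only one for chains that we know of; one-dimensional diffusions are treated by other methods in \citet{BWZa}. That proof works at one state $x\in S$ at a time. It expands $\E_x[Z_{\tau_S^\eps}]$ according to the number of jumps before $\eps$, which reduces the theorem to a strict inequality involving the generator. It obtains this inequality from two lemmas comparing $S$ with $S\setminus\{x\}$ and from a decomposition at the first jump. Along the way it has to show that the payoff is positive on $S$, and it treats singleton regions separately.

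We prove the theorem with one lemma and no case distinction (Theorem \ref{main}). We let all transitions occur at the ticks of one Poisson clock of rate $\lambda$, according to a stochastic matrix $P$. The value $V$ of an optimal mild equilibrium then satisfies $cPV\le V$, where $c$ is the mean discount over one tick. Because $c$ is the same at every state, this inequality can be iterated, and summing an exponential series leads to
\begin{equation}\label{bound}
\E_x[Z_{\tau_S^\eps}]\le\varphi(\eps)f(x),\qquad
\varphi(\eps):=e^{\lambda(1/c-1)\eps}-(1-\delta(\eps))e^{-\lambda\eps},
\end{equation}
for all $x\in S$ and all $\eps>0$. It only remains to check that $\varphi(0)=1$ and $\varphi'(0)<0$. The payoff is never expanded in $\eps$, so there is no remainder to dominate, and neither the generator criterion nor the positivity of $f$ on $S$ is needed. Irreducibility plays no role either. Moreover, \eqref{bound} shows that $\eps(x)$ may be chosen to depend on $\delta$ and $\lambda$ alone.

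Several ingredients are borrowed. The Poisson clock is the uniformization of \citet{Jensen}. Testing optimality against $S\setminus\{x\}$, and getting strictness by comparing $\delta(t)$ with $e^{\delta'(0)t}$, are both ideas of \citet{BZZ}. Inequality \eqref{key} is the usual way to exploit log sub-additivity; see the proof of \citet[Lemma 3.1]{HZ20}. Our lemma is a policy improvement step, with discrete-time relatives in \citet[Lemma 3.1]{HZ19} and \citet[Proposition 4.2]{BWZb}. What we contribute is the route through $cPV\le V$ and \eqref{bound}, and the reduction of the comparison with $S\setminus\{x\}$ to the single inequality \eqref{delete}. No result on equilibria is used without proof.

Section 2 contains the statements and proofs. For completeness it also covers the construction of an optimal mild equilibrium in \citet[Theorem 2.2]{BZZ}; there we follow the original plan and only condense it. Section 3 evaluates \eqref{bound} in an example.

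\section{The Main Results}

Let $q_{xy}$, $y\ne x$, be the transition rates of $X$, and let $\lambda_x:=\sum_{y\ne x}q_{xy}$. Throughout, $f:\X\to[0,\infty)$, and $\delta:[0,\infty)\to[0,1]$ is nonincreasing with $\delta(0)=1$ and $\delta(t)\to0$ as $t\to\infty$. Any discounted quantity evaluated at an infinite time is taken to be $0$.

\begin{assumption}\label{A1}
$C:=\sup_{\X}f<\infty$, and there is $\lambda\in(0,\infty)$ with $\lambda_x\le\lambda$ for all $x\in\X$.
\end{assumption}

\begin{assumption}\label{A2}
(i) $\delta(s)\delta(t)\le\delta(s+t)$ for all $s,t\ge0$.

(ii) $\delta$ is differentiable at $0$ with $r:=-\delta'(0)>0$, and $\delta$ is not an exponential function.
\end{assumption}

The setting of \citet[Theorem 2.1]{BZZ} is the special case in which $\X\subset[0,\infty)$, $f(x)=x$ and $X$ is irreducible. The following theorem, proved in Section 2.1, therefore contains theirs.

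\begin{thm}\label{main}
Under Assumptions \ref{A1} and \ref{A2}, every optimal mild equilibrium $S$ is a strong equilibrium. In fact there is $\eps_0>0$, depending only on $\delta$ and $\lambda$, such that
\[
\E_x[Z_{\tau_S^\eps}]\le f(x),\qquad\forall\,x\in S,\ \eps\in(0,\eps_0).
\]
\end{thm}

The next theorem, due to \citet[Theorem 2.2]{BZZ}, shows that an optimal mild equilibrium exists. It is proved in Section 2.2 and is not needed for Theorem \ref{main}.

\begin{thm}\label{existence}
Define $S_0:=\emptyset$,
\[
S_{n+1}:=S_n\cup\Big\{x\notin S_n:\ f(x)>\sup_{R:\,S_n\subset R\subset\X\setminus\{x\}}J(x,R)\Big\},\qquad S_\infty:=\bigcup_{n\ge0}S_n.
\]
Under Assumptions \ref{A1} and \ref{A2} (i), $S_\infty$ is an optimal mild equilibrium. It is strong if Assumption \ref{A2} (ii) holds as well.
\end{thm}

\subsection{Proof of Theorem \ref{main}}

All the notions above depend only on the law of $X$, so we are free to choose its construction. Let
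\[
P(x,y):=q_{xy}/\lambda\quad(y\neq x),\qquad P(x,x):=1-\lambda_x/\lambda.
\]
We take $X_t=Y_{N_t}$, where $Y$ is a discrete-time chain with transition matrix $P$ and $N$ is an independent Poisson process of rate $\lambda$. This chain has the required generator $\lambda(P-I)$. We work in the filtration of $(X,N)$. Let $T$ be the first jump time of $N$, and set
\[
c:=\E[\delta(T)]=\int_0^\infty\delta(t)\lambda e^{-\lambda t}\,dt<1.
\]
Note that $X_T=Y_1$ is independent of $T$, and that $\tau_A\ge T$ whenever $X_0\notin A$.

For any $A\subset\X$ and any stopping time $\sigma$, the strong Markov property and Assumption \ref{A2} (i) give
\begin{equation}\label{key}
\E_y[\delta(\sigma)J(X_\sigma,A)]=\E_y\big[\delta(\sigma)\delta(\tau_A^\sigma-\sigma)f(X_{\tau_A^\sigma})\big]\le\E_y[Z_{\tau_A^\sigma}].
\end{equation}
When $\sigma\le\tau_A$, the right-hand side equals $J(y,A)$.

The idea of the lemma is that if it pays to skip one visit to a state, then it pays to skip them all.

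\begin{lemma}\label{onestep}
Let Assumptions \ref{A1} and \ref{A2} (i) hold, let $S$ be an optimal mild equilibrium, and put $V:=J(\cdot,S)$. Then $cPV\le V$ on $\X$.
\end{lemma}

\begin{proof}
Let $\sigma:=\tau_S^T$ and $G(y):=\E_y[Z_\sigma]$. By \eqref{key} at time $T$,
\[
cPV(y)=\E_y[\delta(T)V(X_T)]\le G(y).
\]
Starting outside $S$ we have $\sigma=\tau_S$, so $G=V$ there. It remains to show that $G\le f$ on $S$.

Suppose that $G(x)>f(x)$ for some $x\in S$. Put $A:=S\setminus\{x\}$ and $a:=J(x,A)-f(x)$, so that $J(\cdot,A)=f+a\one_{\{x\}}$ on $S$. Starting outside $A$ we have $\tau_A=\tau_A^T\ge\sigma$. Since $X_\sigma\in S$ when $\sigma<\infty$, \eqref{key} yields
\begin{equation}\label{delete}
J(y,A)\ge G(y)+a\,p(y),\qquad\forall\,y\notin A,
\end{equation}
where $p(y):=\E_y[\delta(\sigma)\one_{\{X_\sigma=x\}}]\in[0,1]$. At $y=x$ this reads $a(1-p(x))\ge G(x)-f(x)>0$. Hence $a>0$, that is, $J(x,A)>f(x)=V(x)$. At $y\notin S$, \eqref{delete} then gives $J(y,A)\ge V(y)\ge f(y)$. So $A$ is a mild equilibrium which does strictly better than $S$ at $x$. This contradicts the optimality of $S$.
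\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
By Assumption \ref{A2}, $\delta(t)\ge\delta(t/n)^n\to e^{-rt}$ as $n\to\infty$. As $\delta$ is not exponential, the inequality $\delta(t)\ge e^{-rt}$ is strict at some $t_0>0$. By monotonicity of $\delta$, it is then strict on an interval to the left of $t_0$. Thus $c>\E[e^{-rT}]=\lambda/(\lambda+r)$, and so
\begin{equation}\label{gap}
\kappa:=\lambda(1/c-1)<r.
\end{equation}

Let $V:=J(\cdot,S)$, $x\in S$ and $\eps>0$. Lemma \ref{onestep} gives $P^nV\le c^{-n}V$ for all $n$, whence
\begin{equation}\label{growth}
\E_x[V(X_\eps)]=\sum_{n\ge0}e^{-\lambda\eps}\frac{(\lambda\eps)^n}{n!}P^nV(x)\le e^{\kappa\eps}f(x).
\end{equation}
Write $\tau:=\tau_S^\eps$. By the Markov property at time $\eps$,
\[
\E_x[V(X_\eps)]-\E_x[Z_\tau]=\E_x\big[\big(\delta(\tau-\eps)-\delta(\tau)\big)f(X_\tau)\big]\ge(1-\delta(\eps))e^{-\lambda\eps}f(x),
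\]
because the integrand is nonnegative, and on $\{T>\eps\}$ we have $\tau=\eps$ and $X_\tau=x$. Together with \eqref{growth}, this proves \eqref{bound}:
\[
\E_x[Z_\tau]\le\varphi(\eps)f(x),\qquad\varphi(\eps)=e^{\kappa\eps}-(1-\delta(\eps))e^{-\lambda\eps}.
\]
The function $\varphi$ depends only on $\delta$ and $\lambda$. It satisfies $\varphi(0)=1$, and $\varphi'(0)=\kappa-r<0$ by \eqref{gap}. Hence $\varphi<1$ on some interval $(0,\eps_0)$.
\end{proof}

\subsection{Proof of Theorem \ref{existence}}

We keep $T$ and $c$ from Section 2.1, and write $W:=J(\cdot,S_\infty)$.

\begin{proof}[\textbf{Proof of Theorem \ref{existence}}]
We first show that $S_\infty$ is mild, that is, $\alpha:=\sup_{\X}(f-W)^+\in[0,C]$ vanishes. Take $y\notin S_\infty$, $n\ge0$ and $S_n\subset R\subset\X\setminus\{y\}$, and let $\sigma:=\tau_R\wedge\tau_{S_\infty}$. Under $\PP_y$ we have $\sigma\ge T$, and $\sigma=\tau_R$ outside the event $B_n:=\{\tau_{S_\infty}<\tau_{S_n}\}$. Hence, by \eqref{key},
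\[
W(y)\ge\E_y[\delta(\sigma)W(X_\sigma)]\ge\E_y[Z_\sigma]-c\alpha\ge J(y,R)-C\,\PP_y(B_n)-c\alpha.
\]
Since $y\notin S_{n+1}$, taking the supremum over $R$ gives $f(y)-W(y)\le C\,\PP_y(B_n)+c\alpha$. The events $B_n$ decrease to the empty set, because the state at which $X$ enters $S_\infty$ lies in some $S_n$. Therefore $f-W\le c\alpha$ outside $S_\infty$, while $f=W$ on $S_\infty$. So $\alpha\le c\alpha$, and $\alpha=0$.

Now let $R$ be any mild equilibrium. If $S_n\subset R$ and $x\notin R$, then $R$ is one of the sets in the supremum defining $S_{n+1}$, and $f(x)\le J(x,R)$. Thus $x\notin S_{n+1}$. By induction $S_\infty\subset R$, so $\tau_R\le\tau_{S_\infty}$. Using \eqref{key} and $W\ge f$, we get
\[
W(y)\ge\E_y[\delta(\tau_R)W(X_{\tau_R})]\ge J(y,R),\qquad\forall\,y\in\X.
\]
Hence $S_\infty$ is optimal. The last assertion follows from Theorem \ref{main}.
\end{proof}

\section{An Example Illustrating the Bound in Theorem \ref{main}}

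Take $\delta(t)=\frac12(e^{-t}+e^{-9t})$ and $\lambda=1$. Assumption \ref{A2} holds with $r=5$, since
\[
\delta(s+t)-\delta(s)\delta(t)=\tfrac14(e^{-s}-e^{-9s})(e^{-t}-e^{-9t})\ge0.
\]
Here $c=3/10$, $\kappa=7/3$, and
\[
\varphi(\eps)=e^{7\eps/3}-e^{-\eps}+\tfrac12\big(e^{-2\eps}+e^{-10\eps}\big).
\]
This function is convex on $[0,\infty)$, and $\varphi(1/10)<0.96$. So $\eps_0=1/10$ serves for every chain with $\sup_x\lambda_x\le1$ and every bounded nonnegative payoff.

Some restriction on the delay is necessary. Let $X$ move on $\X=\{0,1,\dots,n\}$ from $k$ to $k+1$ at rate $1$, with $n$ absorbing, and let $f(k)=3^k$. A mild equilibrium $S$ must contain $n$. If $k+1\in S$ and $k\notin S$, then $J(k,S)=c\,3^{k+1}<f(k)$, which is impossible. Hence $\X$ is the only mild equilibrium, and it is optimal. By monotone convergence, the payoff at state $0$ from a delay $\eps$ satisfies
\[
\E_0[Z_\eps]=\delta(\eps)\,\E\big[3^{N_\eps\wedge n}\big]\longrightarrow\delta(\eps)e^{2\eps}=\tfrac12\big(e^{\eps}+e^{-7\eps}\big),\qquad n\to\infty.
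\]
At $\eps=1$ the limit exceeds $f(0)=1$. For large $n$, a delay of length $1$ is therefore profitable, although no delay shorter than $1/10$ is.

\end{document}
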